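\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\sxc}{\mathrm{sxc}}

\begin{document}

\title{The core of $p$-additive games: a classification of its linear and
semidefinite formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $p$-additive game with $n$ players is given by $n$ numbers, but its core is
defined by exponentially many inequalities. We find all the exponents $p$ for
which auxiliary variables give an exact description of the core of polynomial
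size. Linear formulations of polynomial size exist for all $p$-additive games
if and only if $p<0$ or $1/p$ is a positive integer. Semidefinite ones exist
if and only if $p<0$ or $p$ is rational. In the other cases the worst-case size
is exponential. For every fixed $p>0$, however, a linear formulation of size
$O(n^{3}\log^{2}(1/\varepsilon))$ approximates the core within $\varepsilon$
times the value of the grand coalition.

We also classify the games $f(\sum_{i\in S}b_{i})$ with positive weights of sum
at most one, when $f$ solves a Fuchsian differential equation and is analytic
with nonvanishing second derivative on $[0,1]$. Their cores have linear
formulations of polynomial size exactly when $f$ is rational, and semidefinite
ones exactly when $f$ is algebraic. Size $O(n^{2})$ is then enough.

\textbf{Key words:} $p$-additive games, inventory games, single-attribute
games, core, extended formulations, semidefinite programming.

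\textbf{2020 AMS Subject classification:} 91A12, 90B05, 90C22, 52B12
\end{abstract}

\section{Introduction}

In this paper we determine for which exponents the cores of $p$-additive games
can be described with polynomially many linear or semidefinite constraints. The
answer depends on the arithmetic nature of $p$, and it separates the two classes
of inventory games from which $p$-additive games arose.

Meca et al. (2004) study firms that place their orders jointly. In the resulting
inventory cost game, the cost of a coalition is the square root of an additive
function. Meca, Guardiola and Toledo (2007) consider a supplier who offers non
discriminatory temporary discounts, and obtain a game whose savings are the
square of an additive function. They place both models in the class of
$p$-additive games, $w(S)=(\sum_{i\in S}b_{i})^{1/p}$. They prove that these
games are totally balanced and select one core-allocation, the modified SOC-rule.

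Firms that want a stable allocation with additional features, such as caps on
some payments, need the whole core as a system of constraints. For $p>0$ its
vertices are the marginal vectors (Shapley, 1971), but neither the list of
vertices nor the list of coalitions is short. The usual remedy is an extended
formulation, that is, a small linear or semidefinite system with auxiliary
variables whose projection is the core. For $p=2$ the question is also of
interest in mean-risk optimization, where the same polytope supplies the cutting
planes (Atamt\"urk and Narayanan, 2008).

Theorem \ref{main} shows that there are three cases.
\begin{itemize}
\item If $p<0$, or if $1/p$ is a positive integer, the core has a linear
formulation of size $O(n^{2})$. Games with temporary discounts belong here.
\item For every other rational $p$, the core has a semidefinite formulation of
size $O(n^{3})$, but some games need linear formulations of size
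$\Omega(2^{n/2}/\sqrt{n})$. Inventory cost games belong here.
\item For irrational $p>0$, some games need semidefinite formulations of size
$\Omega(2^{n/4})$.
\end{itemize}
The implied constants may depend on $p$. The lower bounds concern exact
formulations, with arbitrary real coefficients, of cores with irrational
vertices. They do not express computational hardness. Indeed, for all $p>0$ we
obtain approximate linear formulations whose size is polynomial in $n$ and in
the number of digits required (Theorem \ref{approx}).

For $p>0$ the three cases correspond to the function $s^{1/p}$ having one,
finitely many or infinitely many branches in the complex plane. Theorem
\ref{fuchs} shows that the same rule governs the games $f(\sum_{i\in S}b_{i})$
with total weight at most one, whenever $f$ solves a Fuchsian differential
equation and is analytic with $f''\neq 0$ on $[0,1]$. Under this regularity
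condition, every rational $f$ gives linear formulations of size $O(n^{2})$ and
every algebraic $f$ gives semidefinite formulations of size $O(n^{2})$.

The closest work on cores is that of Grabisch and Tiwary (2026). They give linear
formulations of size $O(n^{k})$ for the $(k-1)$-monotone games whose Harsanyi
dividends vanish on coalitions with more than $k$ players. This covers $p=1/k$,
for which we reduce the size to $(k-1)n(n-1)$. Formulations of quadratic size are
known for some particular polymatroids, arising in queues (Bertsimas et al., 1994)
and in auctions (Alaei et al., 2012). In the other direction, Rothvo\ss\ (2013)
shows by counting that some matroid polytopes have no small linear formulation.
Fawzi et al. (2014) ask for polytopes with a large gap between the linear and the
semidefinite size, and Fawzi et al. (2015) give a polynomial gap. Each function
in our middle case produces an exponential gap. Our subject is the exact range of
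functions for which each kind of formulation is small.

The proofs use several ideas of other authors. Scheiderer (2018, 2021) represents
convex hulls of algebraic curves by writing their tangent lines as sums of squares
in a uniform way. We need a local version in which the functions being squared are
monotone, together with an identity that carries such a representation from a
plane curve to the core. The lower bounds combine a monodromy argument with the
dimension count of Shoup and Smolensky (1997), and with the count of
algebraically independent parameters used for generic polytopes by Fiorini et al.
(2012) and Gouveia et al. (2015).

Section \ref{preli} fixes the notation. Section \ref{inv} gives explicit
formulations for the two classes of inventory games. These lead to the general
constructions of Section \ref{upper}. Section \ref{lower} contains the lower
bounds and the classification for Fuchsian functions. Section \ref{padd}
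classifies $p$-additive games and studies approximate formulations.

\section{\label{preli}Preliminaries}

A TU game $(N,w)$ consists of a player set $N=\{1,\dots,n\}$ and a real function
$w$ on the subsets of $N$ with $w(\varnothing)=0$. For $x\in\R^{n}$ we put
$x(S)=\sum_{i\in S}x_{i}$. The core $C(N,w)$ is the set of vectors with
$x(N)=w(N)$ such that, for all $S$, $x(S)\geq w(S)$ in a benefit game and
$x(S)\leq w(S)$ in a cost game. Convex games will be benefit games and concave
games will be cost games.

Given an order $\pi$ of $N$, we write $j\prec i$ when $j$ precedes $i$. The
marginal vector $x^{\pi}$ is defined by
$x_{i}^{\pi}=w(\{j:j\preceq i\})-w(\{j:j\prec i\})$. The core of a convex or
concave game is the convex hull of its marginal vectors (Shapley, 1971).
Consequently $w(S)$ is the minimum of $x(S)$ over the core in the convex case,
and the maximum in the concave case.

A \emph{single-attribute game} (\"Ozen et al., 2011) has the form $w(S)=f(b(S))$,
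where $f(0)=0$ and the weights $b_{i}$ are positive. It is convex if $f$ is convex
and concave if $f$ is concave. Replacing a concave $f$ by $-f$ only changes the
sign of the core, so in proofs we may assume that $f$ is convex.

Let $p\neq 0$. In a \emph{$p$-additive game} all values are nonnegative, the
players with $w(\{i\})=0$ are null players, and
\[
w(S)=b(S)^{1/p},\qquad b_{i}=w(\{i\})^{p},
\]
for every nonempty coalition $S$ of the other players. As in Meca et al. (2007),
it is a benefit game if $0<p\leq 1$ and a cost game otherwise. Null players
receive zero in every core-allocation, so we discard them throughout.

A \emph{linear formulation} of size $r$ of a polytope $P$ expresses $P$ as an
affine image of the intersection of $\R_{+}^{r}$ with an affine subspace. A
\emph{semidefinite formulation} of size $r$ uses instead the cone of real
symmetric positive semidefinite matrices of order $r$. All real coefficients are
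allowed. The least sizes are denoted by $\xc(P)$ and $\sxc(P)$. Diagonal matrices
show that $\sxc(P)\leq\xc(P)$.

We write $\xc_{p}(n)$ and $\sxc_{p}(n)$ for the largest values of these sizes over
the cores of $p$-additive games with $n$ players. For a convex or concave $f$ on
$[0,1]$, we define $\xc_{f}(n)$ and $\sxc_{f}(n)$ in the same way, over all
positive weights with $b(N)\leq 1$.

The \emph{nonnegative rank} of a nonnegative matrix is the least $r$ for which its
entries are inner products $\langle U_{\text{row}},V_{\text{column}}\rangle$ of
vectors in $\R_{+}^{r}$. The \emph{psd rank} is defined likewise, with positive
semidefinite matrices of order $r$ and the trace inner product. We use the
following elementary rules.
\begin{itemize}
\item The psd rank is at most the nonnegative rank. Both are subadditive, and
neither increases when rows are multiplied by nonnegative numbers.
\item The nonnegative rank is submultiplicative under entrywise products.
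\item The entrywise square of a matrix of rank $r$ has psd rank at most $r$,
since $\langle U,V\rangle^{2}=\langle UU^{T},VV^{T}\rangle$.
\end{itemize}

The \emph{slack matrix} of a convex game has entries $e(S,\pi)=x^{\pi}(S)-w(S)$,
where $S\neq\varnothing$. The next Lemma is the easy half of the factorization
theorems of Yannakakis (1991) and Gouveia et al. (2013).

\begin{lemma}
\label{fact}For a convex game, $\xc(C(N,w))$ is at most the nonnegative rank of
the slack matrix, and $\sxc(C(N,w))$ is at most its psd rank.
\end{lemma}

\begin{proof}
Let $e(S,\pi)=\langle U_{S},V_{\pi}\rangle$ with factors in the relevant cone.
Consider the vectors $x$ with $x(N)=w(N)$ for which some $V$ in the cone satisfies
$x(S)-w(S)=\langle U_{S},V\rangle$ for all $S\neq\varnothing$. They form a convex
subset of the core that contains every marginal vector, so they form the core. The
equations of the singletons express $x$ as an affine function of $V$, and the
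other equations then define an affine subspace.
\end{proof}

\section{\label{inv}Cores of inventory games}

An inventory game with non discriminatory temporary discounts is a benefit game
$v(S)=Kd(S)^{2}$, where $d_{i}\geq 0$ is the demand of firm $i$ and $K\geq 0$. An
inventory cost game is $c(S)=\sqrt{b(S)}$ with $b_{i}=4a^{2}m_{i}^{2}$, where $a$
is the ordering cost and $m_{i}$ is the optimal number of orders of firm $i$.

The two cores are related. A nonnegative vector $x$ lies in $C(N,c)$ if and only
if $b$ lies in the core of the benefit game $S\mapsto x(S)^{2}$, which is a game
with temporary discounts. Part (i) below is the familiar description of the core
of a game with pairwise synergies (see Deng and Papadimitriou, 1994). Part (ii)
is obtained by applying it to $x(S)^{2}$ and replacing each product $x_{i}x_{j}$
by a new variable.

\begin{proposition}
\label{explicit}(i) A vector $x$ belongs to $C(N,v)$ if and only if there are
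numbers $y_{ij}\geq 0$, $i\neq j$, such that
\[
y_{ij}+y_{ji}=2Kd_{i}d_{j},\qquad x_{i}=Kd_{i}^{2}+\sum_{j\neq i}y_{ij}.
\]
(ii) A vector $x$ with $x(N)=c(N)$ belongs to $C(N,c)$ if and only if there are a
symmetric matrix $X$ and numbers $y_{ij}\geq 0$, $i\neq j$, such that
\[
\begin{pmatrix}1&x^{T}\\ x&X\end{pmatrix}\text{ is positive semidefinite},\quad
y_{ij}+y_{ji}=2X_{ij},\quad b_{i}=X_{ii}+\sum_{j\neq i}y_{ij}.
\]
In particular $\sxc(C(N,c))\leq n^{2}+1$.
\end{proposition}

\begin{proof}
Both systems define convex sets. It is enough to check that these sets lie in the
core and contain the marginal vectors.

(i) A solution satisfies $x(S)=v(S)+\sum_{i\in S,\,j\notin S}y_{ij}$, so it is a
core-allocation. The vector $x^{\pi}$ is obtained with $y_{ij}=2Kd_{i}d_{j}$ for
$j\prec i$ and $y_{ij}=0$ otherwise.

(ii) In a solution the matrix $X-xx^{T}$ is positive semidefinite. Hence
\[
x(S)^{2}\leq\sum_{i,j\in S}X_{ij}=b(S)-\sum_{i\in S,\,j\notin S}y_{ij}\leq c(S)^{2}.
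\]
If $x=x^{\pi}$, then $x\geq 0$ and $b_{i}=x_{i}^{2}+2x_{i}\sum_{j\prec i}x_{j}$.
So we may take $X=xx^{T}$, with $y_{ij}=2x_{i}x_{j}$ for $j\prec i$ and
$y_{ij}=0$ otherwise.
\end{proof}

In both systems the modified SOC-rule is obtained by splitting each pairwise term
equally, $y_{ij}=y_{ji}$, with $X=xx^{T}$ in (ii). Example \ref{binary} will show
that the semidefinite constraint cannot be replaced by polynomially many linear
ones.

\section{\label{upper}Single-attribute games with small formulations}

We call $f$ \emph{regular} if it is real analytic on a neighborhood of $[0,1]$,
$f(0)=0$, and $f''$ has no zero in $[0,1]$. It is \emph{algebraic} if
$G(s,f(s))\equiv 0$ for some nonzero polynomial $G$.

Fix the weights, a nonempty coalition $S$ and an order $\pi$, and put $t=b(S)$.
Let $l_{i}=\sum_{j\prec i}b_{j}$ and $u_{i}=l_{i}+b_{i}$. For a function $g$ on
$[0,b(N)]$ define
\begin{equation}
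\Delta_{i}g=g(u_{i})-g(l_{i}),\qquad
\Lambda g=g(0)+\sum_{i\in S}\Delta_{i}g=g(b(N))-\sum_{i\notin S}\Delta_{i}g.
\label{lambda}
\end{equation}
The functional $\Lambda$ is linear, fixes constants, and vanishes on
$s\mapsto s-t$. Moreover $x_{i}^{\pi}=\Delta_{i}f$, so that
$e(S,\pi)=\Lambda f-f(t)$. Let
\[
I(S,\pi)=\{(i,j):i\in S,\ j\notin S,\ j\prec i\}.
\]
For a fixed pair $(i,j)$, the indicator of $(i,j)\in I(S,\pi)$ is a function of
$S$ times a function of $\pi$. All our constructions rest on this remark and on
the following identity.

\begin{lemma}
\label{product}For all functions $g$ and $h$,
\[
\Lambda(gh)=\Lambda g\,\Lambda h+\sum_{(i,j)\in I(S,\pi)}
\left(\Delta_{i}g\,\Delta_{j}h+\Delta_{j}g\,\Delta_{i}h\right).
\]
\end{lemma}

\begin{proof}
Adding constants to $g$ and $h$ changes neither $\Lambda(gh)-\Lambda g\,\Lambda h$
nor the sum. So assume $g(0)=h(0)=0$. Then $g(l_{i})=\sum_{j\prec i}\Delta_{j}g$,
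likewise for $h$, and
\[
\Delta_{i}(gh)=\Delta_{i}g\,\Delta_{i}h+\sum_{j\prec i}
\left(\Delta_{i}g\,\Delta_{j}h+\Delta_{j}g\,\Delta_{i}h\right).
\]
Sum over $i\in S$. The terms in which all indices belong to $S$ add up to
$\Lambda g\,\Lambda h$. The remaining terms are indexed by $I(S,\pi)$.
\end{proof}

We begin with linear formulations. Divided differences are denoted by
$f[s,t]=(f(s)-f(t))/(s-t)$, with $f[t,t]=f'(t)$, and
$f[s,s',t]=(f[s',t]-f[s,t])/(s'-s)$.

\begin{proposition}
\label{lp}Let $f$ be convex on $[0,b(N)]$ and differentiable on $(0,b(N)]$.
Suppose that there are nonnegative functions $\phi_{k},\psi_{k}$ such that
\[
f[s,s',t]=\sum_{k=1}^{d}\phi_{k}(s,s')\psi_{k}(t)
\]
for $0\leq s<s'\leq b(N)$ and $0<t\leq b(N)$. Then the game $w(S)=f(b(S))$
satisfies $\xc(C(N,w))\leq dn(n-1)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{product} to $g(s)=s-t$ and $h(s)=f[s,t]$. Since $gh=f-f(t)$ and
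$\Lambda g=0$,
\[
e(S,\pi)=\sum_{(i,j)\in I(S,\pi)}b_{i}b_{j}
\left(f[l_{i},u_{i},t]+f[l_{j},u_{j},t]\right).
\]
Thus $e(S,\pi)$ is the sum, over all $k$ and all $i\neq j$, of the products
\[
\Big(\mathbf{1}_{i\in S,\,j\notin S}\,\psi_{k}(t)\Big)\cdot
\Big(\mathbf{1}_{j\prec i}\,b_{i}b_{j}
\big(\phi_{k}(l_{i},u_{i})+\phi_{k}(l_{j},u_{j})\big)\Big).
\]
The first factor depends only on $S$, the second only on $\pi$, and both are
nonnegative. Lemma \ref{fact} applies.
\end{proof}

\begin{example}
\label{mm1}Let $f(s)=s/(s+\lambda)$ with $\lambda>0$. Then
\[
-f[s,s',t]=\frac{\lambda}{(s+\lambda)(s'+\lambda)(t+\lambda)},
\]
so Proposition \ref{lp} applies to $-f$ with $d=1$. The formulation of Lemma
\ref{fact} asks for $y\geq 0$ with
$b(S)-(\lambda+b(S))x(S)=\sum_{i\in S,\,j\notin S}y_{ij}$ for all $S$. Writing both
sides as multilinear polynomials in the indicator vector of $S$, this becomes
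\[
y_{ij}+y_{ji}=b_{i}x_{j}+b_{j}x_{i},\qquad
(\lambda+b_{i})x_{i}+\sum_{j\neq i}y_{ij}=b_{i},\qquad y\geq 0.
\]
It is a system of the kind found by Bertsimas et al. (1994) for multiclass queues.
\end{example}

The following Lemma turns a positive sum of products into a sum of nonnegative
products.

\begin{lemma}
\label{positive}Let $K(s,t)=\sum_{k=1}^{d}\phi_{k}(s)\psi_{k}(t)$, where the
$\phi_{k}$ are continuous on a compact set $X$ and the $\psi_{k}$ are continuous at
$t_{0}$. Suppose that $K(\cdot,t_{0})>0$ on $X$. Then for $s\in X$ and $t$ near
$t_{0}$ we have $K(s,t)=\sum_{k=0}^{d}\tilde{\phi}_{k}(s)\tilde{\psi}_{k}(t)$, where
$\tilde{\psi}_{k}\geq 0$ and each $\tilde{\phi}_{k}$ is a linear combination of
$\phi_{1},\dots,\phi_{d}$ that is positive on $X$.
\end{lemma}

\begin{proof}
The vectors $z\in\R^{d}$ such that $\sum_{k}z_{k}\phi_{k}>0$ on $X$ form an open
set containing $\psi(t_{0})$. Choose a simplex in this set with $\psi(t_{0})$ in
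its interior. Its vertices give the functions $\tilde{\phi}_{k}$, and the
barycentric coordinates of $\psi(t)$ give the $\tilde{\psi}_{k}(t)$.
\end{proof}

\begin{theorem}
\label{rational}If $f$ is regular and rational, then $\xc_{f}(n)=O(n^{2})$.
\end{theorem}

\begin{proof}
Assume $f''>0$ and write $f=P/Q$, where $P$ and $Q$ are real polynomials and $Q$
has no zero in $[0,1]$. For functions $g_{1},g_{2},g_{3}$ of a variable $z$, let
$D(g_{1},g_{2},g_{3})$ be the determinant of their values at $s,s',t$. The
determinant formula for divided differences gives
\begin{equation}
Q(s)Q(s')Q(t)\,f[s,s',t]=\frac{D(Q,zQ,P)}{D(1,z,z^{2})}.
\label{det}
\end{equation}
The right-hand side is a polynomial, because its numerator is alternating. Hence
$f[s,s',t]$ is a finite sum of products of continuous functions of
$(s,s')\in[0,1]^{2}$ and of $t\in[0,1]$. It is positive, since it is a value of
$f''/2$.

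By Lemma \ref{positive} and compactness, we can split the range of $t$ into
finitely many sets, on each of which $f[s,s',t]$ is a finite sum of nonnegative
products. Extend the factors in $t$ by zero outside their sets. Proposition
\ref{lp} now applies with a number $d$ that depends only on $f$.
\end{proof}

We turn to algebraic functions. Let
\[
B(s,t)=f(s)-f(t)-f'(t)(s-t)
\]
be the height of the graph of $f$ above its tangent at $t$. Then
$e(S,\pi)=\Lambda B(\cdot,t)$. We say that a compact interval $J$, on which $f$ is
differentiable, is a \emph{$d$-window} for $f$ if
\begin{equation}
B(s,t)=\sum_{k=1}^{d}\mu_{k}(t)\,g_{k}(s,t)^{2}\qquad(s,t\in J),
\label{window}
\end{equation}
where $\mu_{k}\geq 0$ and
\begin{itemize}
\item[(W1)] each $g_{k}$ is a sum of at most $d$ products $\phi(s)\psi(t)$ with
$\phi$ continuously differentiable;
\item[(W2)] each $\partial g_{k}/\partial s$ is a sum of at most $d$ products
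$\phi(s)\psi(t)$ with $\phi$ continuous and $\phi,\psi\geq 0$.
\end{itemize}
A compact subinterval of a $d$-window is again a $d$-window.

\begin{proposition}
\label{rows}Let $J\subset[0,\infty)$ be a $d$-window for $f$, and let $f$ be convex
on an interval containing $J$ and $[0,b(N)]$. Then the rows of the slack matrix
with $b(S)\in J$ form a matrix of psd rank at most $6d^{3}n^{2}$.
\end{proposition}

\begin{proof}
Let $J=[\alpha,\beta]$, and let $\bar{s}$ be the point of $J$ nearest to $s$. For
$t=b(S)\in J$ we have $B(s,t)=B^{+}(s)+B^{-}(s)+B(\bar{s},t)$, where
\begin{align*}
B^{+}(s)&=B(\max\{s,\beta\},\beta)+(f'(\beta)-f'(t))\max\{s-\beta,0\},\\
B^{-}(s)&=B(\min\{s,\alpha\},\alpha)+(f'(t)-f'(\alpha))\max\{\alpha-s,0\}.
\end{align*}
We apply $\Lambda$ to each of the three parts.

By convexity, $B^{+}$ is a combination of two fixed nondecreasing functions, with
nonnegative coefficients that depend only on $S$. It vanishes at $0$. So
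$\Lambda B^{+}=\sum_{i\in S}\Delta_{i}B^{+}$, as a matrix indexed by $S$ and $\pi$,
has nonnegative rank at most $2n$.

Similarly, $B^{-}$ is such a combination of two fixed nonincreasing functions. It
vanishes at $b(N)$, because $b(N)\geq t\geq\alpha$. By the last expression in
(\ref{lambda}), $\Lambda B^{-}=\sum_{i\notin S}(-\Delta_{i}B^{-})$ has nonnegative
rank at most $2n$.

For the third part, fix $k$ and put $g(s)=g_{k}(\bar{s},t)$. Lemma \ref{product}
gives
\[
\Lambda(g^{2})=(\Lambda g)^{2}+2\sum_{(i,j)\in I(S,\pi)}\Delta_{i}g\,\Delta_{j}g.
\]
By (W1) and (\ref{lambda}), the matrix $\Lambda g$ has rank at most $d(n+1)$. So its
entrywise square has psd rank at most $d(n+1)$. By (W2), $\Delta_{i}g$ is a sum of
at most $d$ terms $\psi(t)\int_{[l_{i},u_{i}]\cap J}\phi$, and hence has
nonnegative rank at most $d$. The last sum therefore has nonnegative rank at most
$d^{2}n(n-1)$.

Multiplying by $\mu_{k}(t)$ and adding all the parts, the psd rank is at most
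\[
4n+d^{2}(n+1)+d^{3}n(n-1)\leq 6d^{3}n^{2}.
\]
\end{proof}

The next Lemma provides the windows. It is the only step that uses the algebraic
equation of $f$.

\begin{lemma}
\label{squares}Let $f$ be algebraic and real analytic near $t_{0}$, with
$f''(t_{0})>0$. Then $t_{0}$ is interior to a $d$-window for some $d$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a simple root.} We find an analytic function $y$ near
$t_{0}$ and real polynomials $F(s,Y)$ and $H(s,Y)$ such that
\begin{equation}
f(s)=H(s,y(s)),\qquad F(s,y(s))=0,\qquad F_{Y}(t_{0},y(t_{0}))\neq 0.
\label{simple}
\end{equation}
Take a nonzero real polynomial $G(s,Y)$ with $G(s,f(s))\equiv 0$, of least degree
in $Y$. Then $G_{Y}(s,f(s))$ is not identically zero. Let $m\geq 0$ be its order of
vanishing at $t_{0}$. Put $z=s-t_{0}$ and write $f(s)=T(s)+z^{m+1}y(s)$, with $T$ a
polynomial and $y$ analytic. Set $H(s,Y)=T(s)+z^{m+1}Y$. By Taylor's formula,
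\[
G(s,H(s,Y))=\sum_{j\geq 1}\frac{1}{j!}\,\partial_{Y}^{j}G(s,f(s))\,
z^{j(m+1)}\,(Y-y(s))^{j}.
\]
Every term is divisible by $z^{2m+1}$, so $F=z^{-2m-1}G(s,H(s,Y))$ is a polynomial.
It satisfies $F(s,y(s))=0$ and $F_{Y}(s,y(s))=z^{-m}G_{Y}(s,f(s))$. This proves
(\ref{simple}).

\emph{Step 2: $B$ as a quadratic form.} Let $\mathcal{R}$ be the ring of finite sums
of products $\phi(s)\psi(t)$ with both factors real analytic near $t_{0}$. It
contains
\[
\delta=s-t\qquad\text{and}\qquad\eta=y(s)-y(t)-y'(t)(s-t).
\]
Let $\mathcal{I}$ be the ideal of $\mathcal{R}$ generated by $\delta^{2}$,
$\delta\eta$ and $\eta^{2}$. Given a polynomial $R(s,Y)$, put $\rho(s)=R(s,y(s))$.
Expanding $R$ at $(t,y(t))$ with the increments $\delta$ and $y'(t)\delta+\eta$, we
obtain
\[
\rho(s)-\rho(t)-\rho'(t)(s-t)\in R_{Y}(t,y(t))\,\eta+\mathcal{I}.
\]
For $R=F$ the left-hand side is zero and the coefficient of $\eta$ is invertible in
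$\mathcal{R}$. Hence $\eta\in\mathcal{I}$. Taking $R=H$ then gives
$B\in\mathcal{I}$. So, with $\xi=(\delta,\eta)^{T}$, there are symmetric $2\times 2$
matrices $M_{1}$ and $M_{2}$ over $\mathcal{R}$ such that
\[
B=\xi^{T}M_{1}\xi,\qquad\eta=\xi^{T}M_{2}\xi.
\]
Since $\eta=O(\delta^{2})$, the upper left entry of $M_{1}(t_{0},t_{0})$ is
$f''(t_{0})/2>0$. For a constant $\kappa$, put
\[
M=M_{1}+\kappa\begin{pmatrix}0&0\\0&1\end{pmatrix}-\kappa\eta M_{2}.
\]
Then $\xi^{T}M\xi=B+\kappa\eta^{2}-\kappa\eta^{2}=B$. As $\eta(t_{0},t_{0})=0$, the
matrix $M_{0}=M(t_{0},t_{0})$ is positive definite if $\kappa$ is large. Fix such a
$\kappa$.

\emph{Step 3: monotone squares.} For $k=1,2,3$ let
\[
v_{k}=\sqrt{2/3}\;M_{0}^{1/2}
\big(\cos(\theta+k\pi/3),\ \sin(\theta+k\pi/3)\big)^{T}.
\]
The matrices $v_{k}v_{k}^{T}$ add up to $M_{0}$. They are a basis of the symmetric
$2\times 2$ matrices, since no two of the vectors are parallel. Choose $\theta$ so
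that the first coordinates of the $v_{k}$ are nonzero, and change the signs of the
vectors to make these coordinates positive. Expanding $M$ in this basis gives
\[
B=\sum_{k=1}^{3}h_{k}q_{k}^{2},\qquad q_{k}=v_{k}^{T}\xi,\qquad
h_{k}\in\mathcal{R},\qquad h_{k}(t_{0},t_{0})=1.
\]
At $(t_{0},t_{0})$ we have $q_{k}=0$ and $\partial q_{k}/\partial s>0$.

By Lemma \ref{positive}, near $(t_{0},t_{0})$ each $h_{k}$ is a finite sum of
products $\phi(s)\mu(t)$ with $\phi$ positive and analytic and $\mu\geq 0$. For each
such product put $g=\sqrt{\phi(s)}\,q_{k}$, which belongs to $\mathcal{R}$. These
functions satisfy (\ref{window}) and (W1). Moreover $\partial g/\partial s$ belongs
to $\mathcal{R}$ and is positive at $(t_{0},t_{0})$. A second application of Lemma
\ref{positive} gives (W2) on a small enough interval around $t_{0}$.
\end{proof}

\begin{theorem}
\label{algebraic}If $f$ is regular and algebraic, then $\sxc_{f}(n)=O(n^{2})$.
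\end{theorem}

\begin{proof}
Assume $f''>0$. By Lemma \ref{squares} and compactness, $[0,1]$ is a union of
finitely many $d$-windows, where the windows and $d$ depend only on $f$. Assign each
row of the slack matrix to a window that contains $b(S)$. The result follows from
Proposition \ref{rows}, the subadditivity of the psd rank and Lemma \ref{fact}.
\end{proof}

\section{\label{lower}Single-attribute games without small formulations}

A small formulation has few coefficients, and these determine the values of all the
coalitions. This forces polynomial relations among the values, as the next Lemma
makes precise. Part (i) adapts the count of Shoup and Smolensky (1997), and part
(ii) that of Fiorini et al. (2012) and Gouveia et al. (2015). A polynomial is
\emph{multilinear} if it has degree at most one in each variable.

\begin{lemma}
\label{count}Let $P\subset\R^{n}$ be a nonempty polytope. Let
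$\gamma_{1},\dots,\gamma_{m}$ be optimal values over $P$ of linear functions with
integer coefficients.
\begin{itemize}
\item[(i)] If no nonzero multilinear polynomial over $\Q$ vanishes at
$(\gamma_{1},\dots,\gamma_{m})$, then $(\xc(P)+n)^{2}\geq m/\log_{2}(m+1)$.
\item[(ii)] If no nonzero polynomial over $\Q$ vanishes there, then
$(\sxc(P)^{2}+n)^{2}\geq m$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $P=\{Ty+x^{0}:Ey=z,\ y\in\R_{+}^{r}\}$ with $r=\xc(P)$ and at most $r$
equations. Let $\theta$ be the list of the entries of $T,x^{0},E$ and $z$. Its length
$q$ is at most $(r+1)(r+n)\leq(r+n)^{2}$.

Each optimum is attained at a basic feasible solution. By Cramer's rule,
$\gamma_{j}=P_{j}(\theta)/Q_{j}(\theta)$, where $P_{j}$ and $Q_{j}$ are multilinear
polynomials with integer coefficients and $Q_{j}(\theta)\neq 0$. By hypothesis the
$2^{m}$ products $\prod_{j\in A}\gamma_{j}$, for $A\subseteq\{1,\dots,m\}$, are
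linearly independent over $\Q$. Multiplying by $\prod_{j}Q_{j}(\theta)$, so are the
numbers
\[
\prod_{j\in A}P_{j}(\theta)\prod_{j\notin A}Q_{j}(\theta).
\]
They lie in the rational span of the monomials in $\theta$ of degree at most $m$ in
each variable. Hence $2^{m}\leq(m+1)^{q}$, that is, $q\geq m/\log_{2}(m+1)$.

(ii) Let $r=\sxc(P)$. The symmetric matrices of order $r$ form a space of dimension
at most $r^{2}$. So, as in (i), the formulation is given by a list $\theta$ of at
most $(r^{2}+n)^{2}$ numbers. The set $\{\gamma_{j}\}$ is defined by a first-order
formula over the reals with parameters $\theta$. By the Tarski--Seidenberg theorem
(see Bochnak et al., 1998), it is also defined by a finite Boolean combination of
sign conditions on polynomials in one variable over $\Q(\theta)$. Since the set is a
single point, one of these polynomials is nonzero and vanishes at $\gamma_{j}$.

Thus every $\gamma_{j}$ is algebraic over $\Q(\theta)$. Therefore $m$ is at most the
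transcendence degree of $\Q(\theta)$, which is at most the length of $\theta$.
\end{proof}

The values of a single-attribute game depend on only $n$ weights, so they cannot be
chosen freely. We obtain their independence from analytic continuation.

Let $f$ be real analytic on $(0,1)$. We say that $f$ has \emph{finitely many
singular points} if there is a finite set $Z\subset\C$ such that $f$ can be continued
analytically along every path in $\C\setminus Z$ that starts in $(0,1)$. The
\emph{branches} of $f$ at a point are the germs obtained there in this way. Their
number $\nu(f)\in\{1,2,\dots,\infty\}$ does not depend on the point.

\begin{lemma}
\label{branches}Let $f$ have finitely many singular points and let $m\geq 1$. For
all small enough $h>0$, all but countably many $\tau\in(0,1/2)$ have the following
property. No nonzero polynomial over $\Q$ of degree less than $\nu(f)$ in each
variable vanishes at
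\[
\big(f(\tau),f(\tau+h),\dots,f(\tau+(m-1)h)\big).
\]
\end{lemma}

\begin{proof}
Take $mh$ smaller than $1/2$ and than the distance between any two points of $Z$.
Then the sets $Z_{j}=Z-jh$, $0\leq j<m$, are pairwise disjoint. Put
$f_{j}(\tau)=f(\tau+jh)$ and fix $\tau_{0}\in(0,1/2)$ outside all the $Z_{j}$.

Every branch of $f_{j}$ at $\tau_{0}$ is reached along a product of elementary loops.
Each of these follows a path from $\tau_{0}$ to a small circle around one point of
$Z_{j}$, goes around the circle, and returns along the same path. We may choose the
path to avoid all the sets $Z_{k}$, and the closed disc to contain no other point of
their union. Such a loop is contractible in $\C\setminus Z_{k}$ for every $k\neq j$,
so it fixes all the branches of $f_{k}$. Treating the indices one at a time, we can
therefore continue $(f_{0},\dots,f_{m-1})$ along a single loop to any prescribed tuple
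of branches.

Let $R$ be a nonzero polynomial as in the statement, and suppose that
$R(f_{0},\dots,f_{m-1})$ vanishes identically on $(0,1/2)$. This identity persists
under continuation, so $R$ vanishes on every tuple of branches. The germs at
$\tau_{0}$ form an integral domain, and the number of branches of each $f_{j}$ exceeds
the degree of $R$ in the corresponding variable. Hence $R=0$, a contradiction.

So each analytic function $R(f_{0},\dots,f_{m-1})$ has at most countably many zeros in
$(0,1/2)$. There are countably many polynomials $R$, and the Lemma follows.
\end{proof}

\begin{theorem}
\label{bounds}Let $f$ be convex or concave on $[0,1]$ with $f(0)=0$. Suppose that it
is real analytic on $(0,1)$ and has finitely many singular points.
\begin{itemize}
\item[(i)] If $\nu(f)\geq 2$, then $\xc_{f}(n)\geq\sqrt{2^{n-1}/n}-n$.
\item[(ii)] If $\nu(f)=\infty$, then $\sxc_{f}(n)^{2}\geq 2^{(n-1)/2}-n$.
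\end{itemize}
\end{theorem}

\begin{proof}
Let $m=2^{n-1}$, and take $h<1/(2m)$ and $\tau$ as in Lemma \ref{branches}. Put
$b_{i}=2^{i-1}h$ for $i<n$ and $b_{n}=\tau$. Then $b(N)<1$, and the coalitions that
contain player $n$ have the values $f(\tau+jh)$, $0\leq j<m$. These are optimal values
of the functions $x(S)$ over the core. Apply Lemma \ref{count}, using
$\log_{2}(m+1)\leq n$.
\end{proof}

Our upper and lower bounds together cover a classical family of functions. We call $f$
\emph{Fuchsian} if it solves a nontrivial homogeneous linear differential equation
with polynomial coefficients, all of whose singular points, including $\infty$, are
regular singular points. The family contains the algebraic functions, the real powers,
the logarithm and the Gauss hypergeometric functions. We use two standard facts
(Coddington and Levinson, 1955, Chapters 3 and 4). A solution can be continued along
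every path that avoids the finitely many singular points of the equation. In a sector
at a regular singular point, each solution is bounded by a power of the modulus of the
local coordinate.

\begin{theorem}
\label{fuchs}Let $f$ be regular and Fuchsian.
\begin{itemize}
\item[(i)] If $f$ is rational, then $\xc_{f}(n)=O(n^{2})$.
\item[(ii)] If $f$ is algebraic but not rational, then $\sxc_{f}(n)=O(n^{2})$ and
$\xc_{f}(n)=\Omega(2^{n/2}/\sqrt{n})$.
\item[(iii)] If $f$ is not algebraic, then $\sxc_{f}(n)=\Omega(2^{n/4})$ and
$\xc_{f}(n)=\Omega(2^{n/2}/\sqrt{n})$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds are Theorems \ref{rational} and \ref{algebraic}.

Suppose that $\nu(f)$ is finite. The elementary symmetric functions of the branches are
single-valued and holomorphic outside a finite set. They grow at most like a power at
the points of this set and at $\infty$, so they are rational functions. Hence $f$ is
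algebraic, and it is rational if $\nu(f)=1$. It follows that $\nu(f)\geq 2$ in case
(ii) and $\nu(f)=\infty$ in case (iii). Theorem \ref{bounds} gives the lower bounds.
\end{proof}

\begin{example}
The concave cost functions $s/(1+s)$, $\sqrt{1+s}-1$ and $\log(1+s)$ fall in cases (i),
(ii) and (iii), respectively.

The Fuchsian hypothesis cannot be dropped. The function $1-e^{-s}$ is regular and not
algebraic. Its games are $1-\prod_{i\in S}e^{-b_{i}}$, and their cores are faces of
polytopes of feasible interim allocations in a single-item auction. Alaei et al. (2012)
give linear formulations of quadratic size for these polytopes. This agrees with Theorem
\ref{bounds}, since the function has only one branch.
\end{example}

For inventory cost games there is an explicit instance with integer weights.

\begin{example}
\label{binary}Let $c(S)=\sqrt{b(S)}$ with $b_{i}=2^{i-1}$. Its values include the
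square roots of the primes below $2^{n}$, and there are $m=\Omega(2^{n}/n)$ of these by
Chebyshev's estimate. The square roots of distinct square-free positive integers are
linearly independent over $\Q$ (Besicovitch, 1940). So Lemma \ref{count}(i) gives
$\xc(C(N,c))=\Omega(2^{n/2}/n)$, while $\sxc(C(N,c))\leq n^{2}+1$ by Proposition
\ref{explicit}.
\end{example}

\section{\label{padd}$p$-additive games}

Theorem \ref{fuchs} does not apply directly to $p$-additive games. For $p<0$ the games
need not be concave, and for $p>0$ the function $s^{1/p}$ is in general not regular at
the origin. We deal with these two points in turn.

For $p<0$ only the coalitions with $n-1$ players matter, as in the $1$-convex games of
Driessen (1985).

\begin{proposition}
\label{negative}Let $(N,w)$ be $p$-additive with $p<0$, $n\geq 2$ and no null players.
Then its core is the simplex
\[
\{x:x(N)=w(N),\ x_{i}\geq w(N)-w(N\setminus\{i\})\text{ for all }i\in N\}.
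\]
\end{proposition}

\begin{proof}
Given $x(N)=w(N)$, the inequalities are the core conditions of the coalitions
$N\setminus\{i\}$. So they are necessary. The function $g(u)=(b(N)-u)^{1/p}-w(N)$ is
convex on $[0,b(N))$ and vanishes at $0$, so it is superadditive. If $x$ lies in the
simplex, then $-x_{i}\leq g(b_{i})$ for all $i$. Hence, for $S\neq\varnothing$,
\[
x(S)\leq w(N)+\sum_{i\notin S}g(b_{i})\leq w(N)+g(b(N\setminus S))=w(S).
\]
\end{proof}

For $p>0$ we use homogeneity. The following Lemma shows that the numbers $b(S)$ occupy
few scales, however unequal the weights are.

\begin{lemma}
\label{scales}There are $A_{1},\dots,A_{n}>0$ such that every $b(S)$ with
$S\neq\varnothing$ lies in one of the intervals $[A_{i}/2,A_{i}]$.
\end{lemma}

\begin{proof}
Assume $b_{1}\leq\dots\leq b_{n}$, and put $A_{i}=b_{1}+\dots+b_{i}$ and $A_{0}=0$.
Choose $i$ with $A_{i-1}<b(S)\leq A_{i}$. Then $S$ contains a player $j\geq i$, so
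$b(S)\geq b_{i}$. Therefore $2b(S)\geq A_{i-1}+b_{i}=A_{i}$.
\end{proof}

We can now give the classification for every $p\neq 0$.

\begin{theorem}
\label{main}
\begin{itemize}
\item[(i)] If $p<0$, then $\xc_{p}(n)\leq n$. If $1/p=k$ is a positive integer, then
$\xc_{p}(n)\leq(k-1)n(n-1)$.
\item[(ii)] If $p>0$ is rational and $1/p$ is not an integer, then
$\sxc_{p}(n)=O(n^{3})$ and $\xc_{p}(n)=\Omega(2^{n/2}/\sqrt{n})$.
\item[(iii)] If $p>0$ is irrational, then $\sxc_{p}(n)=\Omega(2^{n/4})$ and
$\xc_{p}(n)=\Omega(2^{n/2}/\sqrt{n})$.
\end{itemize}
The implied constants depend at most on $p$.
\end{theorem}

\begin{proof}
(i) The case $p<0$ follows from Proposition \ref{negative}. For $k=1$ the core is a
point. For $f(s)=s^{k}$ with $k\geq 2$, the divided difference $f[s,s',t]$ is the sum of
all the monomials of degree $k-2$ in $s,s',t$. Grouping them by the power of $t$, we can
apply Proposition \ref{lp} with $d=k-1$.

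(Upper bound in (ii)) Let $f(s)=\pm s^{1/p}$, with the sign that makes $f$ convex on
$[0,\infty)$. This function is algebraic and $f''(1)>0$. By Lemma \ref{squares} there is
a $d$-window $J\subset(0,\infty)$ with $1$ in its interior. For $\lambda>0$ we have
$B(\lambda s,\lambda t)=\lambda^{1/p}B(s,t)$, so $\lambda J$ is also a $d$-window, with
the same $d$.

Each interval $[A_{i}/2,A_{i}]$ of Lemma \ref{scales} is covered by a number of these
windows that depends only on $p$. So the rows of the slack matrix fall into $O(n)$
groups, each of psd rank $O(n^{2})$ by Proposition \ref{rows}. Lemma \ref{fact} gives the
bound.

(Lower bounds) The function $s^{1/p}$ can be continued along every path in
$\C\setminus\{0\}$, and each turn around the origin multiplies it by
$e^{2\pi\mathrm{i}/p}$. So it has at least two branches if $1/p$ is not an integer, and
infinitely many if $p$ is irrational. Theorem \ref{bounds} applies.
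\end{proof}

A common way to prove total balancedness is to represent a game as a linear production
game (Owen, 1975). For most positive exponents such a representation can be exponentially
long.

\begin{corollary}
Let $p>0$ with $1/p$ not an integer. For every $n$ there is a $p$-additive game with $n$
players that has the following property. If each $w(S)$ is the optimal value of $u^{T}y$
subject to $Ey=\sum_{i\in S}z^{i}$ and $y\geq 0$, then $u,E,z^{1},\dots,z^{n}$ have at
least $2^{n-1}/n$ entries in total.
\end{corollary}

\begin{proof}
Take the game in the proof of Theorem \ref{bounds}. By Cramer's rule, each $w(S)$ is a
quotient of multilinear integer polynomials in these entries. The count in Lemma
\ref{count}(i) applies with $m=2^{n-1}$.
\end{proof}

Finally we allow a small error. The three cases then behave alike, and the size depends
on the accuracy only through its logarithm, as in the approximation of the second-order
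cone by Ben-Tal and Nemirovski (2001). We use a standard rational approximation of powers,
obtained from the trapezoidal rule (see Trefethen and Weideman, 2014).

\begin{theorem}
\label{approx}Let $p>0$ and $0<\varepsilon\leq 1/2$. For every $p$-additive game $(N,w)$
there is a game $(N,w')$, convex if $p\leq 1$ and concave if $p\geq 1$, such that
$|w'(S)-w(S)|\leq\varepsilon w(S)$ for all $S$ and
\[
\xc(C(N,w'))=O\big(n^{3}\log^{2}(1/\varepsilon)\big).
\]
The implied constant depends only on $p$. Every point of either core is within
$2\varepsilon w(N)$, in the maximum norm, of a point of the other.
\end{theorem}

\begin{proof}
If $1/p$ is an integer, take $w'=w$. Otherwise write $1/p=k+\beta$, with $k\geq 0$ an
integer and $0<\beta<1$. For $\lambda>0$ let $g_{\lambda}(s)=s^{k+1}/(s+\lambda)$.

We first check the hypothesis of Proposition \ref{lp}. For $k=0$ it holds for
$-g_{\lambda}$ with $d=1$, by Example \ref{mm1}. For $k\geq 1$, formula (\ref{det}) shows
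that $(s+\lambda)(s'+\lambda)(t+\lambda)\,g_{\lambda}[s,s',t]$ equals
\[
\frac{D(z,z^{2},z^{k+1})+\lambda D(1,z^{2},z^{k+1})+\lambda^{2}D(1,z,z^{k+1})}
{D(1,z,z^{2})}.
\]
Each of the three quotients of determinants is zero or a Schur polynomial. It has
nonnegative coefficients and degree at most $k-1$ in $t$. So $g_{\lambda}$ is convex on
$[0,\infty)$, and the hypothesis holds with $d=k$.

Next let $\varphi(v)=e^{\beta v}/(1+e^{v})$. Its Fourier transform is
\[
\int_{\R}\varphi(v)e^{-\mathrm{i}\omega v}\,dv=\frac{\pi}{\sin\pi(\beta-\mathrm{i}\omega)},
\]
which has modulus at most $\pi/\sinh(\pi|\omega|)$ for $\omega\neq 0$. The Poisson
summation formula gives, uniformly in $s>0$ and $0<h\leq 1$,
\begin{equation}
\frac{h\sin\pi\beta}{\pi}\sum_{j\in\mathbb{Z}}\varphi(jh-\log s)=1+O(e^{-2\pi^{2}/h}).
\label{trap}
\end{equation}
We have $0<\varphi(v)\leq e^{-\mu|v|}$ with $\mu=\min\{\beta,1-\beta\}$. So the terms with
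$|jh-\log s|>T$ contribute $O(e^{-\mu T})$ to (\ref{trap}). Choose $1/h$ and $T$ of order
$\log(1/\varepsilon)$ so that the two errors add up to at most $\varepsilon$.

Let $L$ be the set of integers $j$ with $|jh-\log b(S)|\leq T$ for some
$S\neq\varnothing$. By Lemma \ref{scales}, $|L|=O(n\log^{2}(1/\varepsilon))$. Define
$w'(S)=g(b(S))$, where
\[
g(s)=\frac{h\sin\pi\beta}{\pi}\sum_{j\in L}e^{\beta jh}g_{e^{jh}}(s).
\]
For $s>0$ we have $e^{\beta jh}g_{e^{jh}}(s)=s^{1/p}\varphi(jh-\log s)$. Hence
$|w'(S)-w(S)|\leq\varepsilon w(S)$. Proposition \ref{lp} applies to $g$, or to $-g$ if
$k=0$, with $d=|L|\max\{k,1\}$. This gives the bound on the size.

The marginal vectors of $w$ and $w'$ for the same order differ by at most
$2\varepsilon w(N)$ in each coordinate. Taking convex combinations proves the last claim.
\end{proof}

The table below collects the worst-case sizes of exact formulations of the core.

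\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Exponent & Linear & Semidefinite\\ \hline\hline
$p<0$ & \multicolumn{2}{c|}{at most $n$}\\ \hline
$p=1/k$, $k$ a positive integer & \multicolumn{2}{c|}{at most $(k-1)n(n-1)$}\\ \hline
$p=2$ (inventory cost games) & $\Omega(2^{n/2}/\sqrt{n})$ & at most $n^{2}+1$\\ \hline
other rational $p>0$ & $\Omega(2^{n/2}/\sqrt{n})$ & $O(n^{3})$\\ \hline
irrational $p>0$ & $\Omega(2^{n/2}/\sqrt{n})$ & $\Omega(2^{n/4})$\\ \hline
\end{tabular}
\end{center}

\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Alaei S, Fu H, Haghpanah N, Hartline J and Malekian A (2012) Bayesian optimal auctions
via multi- to single-agent reduction. Proceedings of the 13th ACM Conference on
Electronic Commerce.

Atamt\"urk A and Narayanan V (2008) Polymatroids and mean-risk minimization in discrete
optimization. Operations Research Letters 36:618-622.

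Ben-Tal A and Nemirovski A (2001) On polyhedral approximations of the second-order cone.
Mathematics of Operations Research 26:193-205.

Bertsimas D, Paschalidis IC and Tsitsiklis JN (1994) Optimization of multiclass queueing
networks: polyhedral and nonlinear characterizations of achievable performance. Annals of
Applied Probability 4:43-75.

Besicovitch AS (1940) On the linear independence of fractional powers of integers.
Journal of the London Mathematical Society 15:3-6.

Bochnak J, Coste M and Roy MF (1998) Real Algebraic Geometry. Berlin: Springer.

Coddington EA and Levinson N (1955) Theory of Ordinary Differential Equations. New York:
McGraw-Hill.

Deng X and Papadimitriou CH (1994) On the complexity of cooperative solution concepts.
Mathematics of Operations Research 19:257-266.

Driessen TSH (1985) Properties of 1-convex $n$-person games. OR Spektrum 7:19-26.

Fawzi H, Saunderson J and Parrilo PA (2014) Equivariant semidefinite lifts of regular
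polygons. arXiv:1409.4379.

Fawzi H, Saunderson J and Parrilo PA (2015) Sparse sum-of-squares certificates on finite
abelian groups. arXiv:1503.01207.

Fiorini S, Rothvo\ss\ T and Tiwary HR (2012) Extended formulations for polygons. Discrete
and Computational Geometry 48:658-668.

Gouveia J, Parrilo PA and Thomas RR (2013) Lifts of convex sets and cone factorizations.
Mathematics of Operations Research 38:248-264.

Gouveia J, Robinson RZ and Thomas RR (2015) Worst-case results for positive semidefinite
rank. Mathematical Programming 153:201-212.

Grabisch M and Tiwary HR (2026) Polyhedral methods for cooperative games: small lifts and
hard faces. arXiv:2609.24593.

Meca A, Guardiola LA and Toledo A (2007) $p$-additive games: a class of totally balanced
games arising from inventory situations with temporary discounts. TOP 15:322-340. Posted
on arXiv in February 2024.

Meca A, Timmer J, Garc\'{\i}a-Jurado I and Borm PEM (2004) Inventory games. European
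Journal of Operational Research 156:127-139.

Owen G (1975) On the core of linear production games. Mathematical Programming 9:358-370.

\"Ozen U, Reiman MI and Wang Q (2011) On the core of cooperative queueing games.
Operations Research Letters 39:385-389.

Rothvo\ss\ T (2013) Some 0/1 polytopes need exponential size extended formulations.
Mathematical Programming 142:255-268.

Scheiderer C (2018) Semidefinite representation for convex hulls of real algebraic curves.
SIAM Journal on Applied Algebra and Geometry 2:1-25.

Scheiderer C (2021) Second-order cone representation for convex sets in the plane. SIAM
Journal on Applied Algebra and Geometry 5:114-139.

Shapley LS (1971) Cores of convex games. International Journal of Game Theory 1:11-26.

Shoup V and Smolensky R (1997) Lower bounds for polynomial evaluation and interpolation
problems. Computational Complexity 6:301-311.

Trefethen LN and Weideman JAC (2014) The exponentially convergent trapezoidal rule. SIAM
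Review 56:385-458.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs.
Journal of Computer and System Sciences 43:441-466.

\endgroup

\end{document}
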